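# The Limits of Local Methods for Identifying Causal Relations with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a treatment causes a target should not require learning a whole causal graph. When every variable is observed, Fang et al. (2022) showed that it does not: the graph over the treatment's neighbors, together with linearly many independence tests between treatment and target, decides the question. We determine how much of this survives with hidden variables.

First, with $n$ observed variables, $2^{n-4r-10}$ tests are necessary even when the partial ancestral graph is given up to distance $r$ from both variables. This holds on sparse graphs, and for fixed $r\ge2$ it is optimal up to a factor $O(n)$. Next, tests between treatment and target are insufficient at every radius, even when the graph over the treatment's Markov blanket is also given. Finally, if the treatment may be tested against any variable, a local characterization exists, and the smallest radius that supports one is exactly two.

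## 1 Introduction

Many causal questions concern a single pair of variables. An engineer may want to know whether one alarm can trigger another, with no interest in the rest of the system. In such cases one hopes that the cost of an answer depends on the surroundings of the two variables and not on the size of the system.

Conditional independence determines a causal graph only up to Markov equivalence. A treatment $X$ is a *definite cause* of a target $Y$ if it is an ancestor of $Y$ in all equivalent graphs. It is a *definite non-cause* if it is an ancestor in none, and a *possible cause* otherwise.

For directed acyclic graphs (DAGs) without hidden variables, Fang et al. (2022) characterized these three types by criteria that are local in three ways. The criteria read only the equivalence-class graph over $X$ and its neighbors. They test only $X$ against $Y$. And they need at most $|adj(X)|+2$ tests. Fang et al. proposed extending the results to partial ancestral graphs (PAGs), which allow hidden variables, and Li et al. (2025) pursued this proposal.

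In this paper, we study the limits of any such extension. We give a method the true PAG up to some distance from the treatment, at no cost, and ask what else it needs. The table summarizes the answers.

| Tests allowed | No hidden variables (Fang et al., 2022) | Hidden variables |
|---|---|---|
| Arbitrary tests | linear in the degree of $X$, at radius 1 | at least $2^{n-4r-10}$ at radius $r$ (Theorem 1) |
| $X$ against $Y$ | radius 1 suffices | no radius suffices (Theorem 2) |
| $X$ against any variable | radius 1 suffices | radius 2 is necessary and sufficient (Theorems 3 and 4) |

Section 2 fixes the setting and reviews related work. Section 3 constructs the hard instances and states the first two lower bounds. Section 4 determines the exact radius for tests at the treatment, and Section 5 discusses what remains open. Graph terminology and proofs are in Appendices A and B.

## 2 Preliminaries and Related Work

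We write $pa$, $an$ and $adj$ for parents, ancestors and adjacent vertices. Every vertex counts as its own ancestor. The set of observed variables is $\mathbf V$, and $n=|\mathbf V|$.

### 2.1 Causal Models with Hidden Variables

We allow hidden variables and assume faithfulness and no selection bias. The independence and ancestral relations among the observed variables are then described by a maximal ancestral graph (MAG) with directed and bidirected edges. Every such MAG arises from a DAG with hidden variables (Richardson and Spirtes, 2002).

A PAG $\mathcal P$ represents a Markov equivalence class $[\mathcal P]$ of these MAGs. It shows an arrowhead or a tail where all members agree, and a circle elsewhere. The three types of causal relation are defined with respect to $[\mathcal P]$. We call $X$ an *explicit cause* of $Y$ if $\mathcal P$ itself has a directed path from $X$ to $Y$.

### 2.2 Local Structures and Tests

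Let $B_r(X)$ be the set of vertices within distance $r$ of $X$ in the skeleton, and let $\mathcal P_r$ be the induced subgraph of $\mathcal P$ over $B_r(X)$. Its marks are those of the full PAG. Let $mb(X)$ consist of $X$ and its Markov blanket, that is, the vertices joined to $X$ by a collider path.

A *test* names disjoint sets $\mathbf S_1,\mathbf S_2,\mathbf Z\subseteq\mathbf V$ and learns, without error, whether the m-separation $\mathbf S_1\perp\mathbf S_2\mid\mathbf Z$ holds. A *test at $X$* has the form $X\perp W\mid\mathbf Z$.

### 2.3 Related Work

The criteria of Fang et al. (2022) were adapted to background knowledge by Zheng et al. (2024) and used for covariate adjustment by Schubert et al. (2025). With hidden variables, local structure can be learned by the methods of Xie et al. (2024) and Li et al. (2026).

The closest work is that of Li et al. (2025), who present local characterizations for PAGs as necessary and sufficient. Theorem 2 restricts every characterization that tests $X$ against $Y$. To be correct, it must use information from beyond the Markov blanket and beyond any fixed radius.

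Zhang et al. (2024) and Franquesa Monés et al. (2026) proved exponential lower bounds for testing or learning an entire equivalence class of DAGs. They hide a separating set in a large clique, and we borrow the idea of a hidden separating set. No DAG construction can give Theorem 1, because the algorithm of Fang et al. would solve it with a few tests. Our construction also uses the classical observation that a separating set in a MAG may have to follow long collider paths (Spirtes et al., 2000).

Theorem 4 relies on the criterion of Wang et al. (2023a,b) for the possible orientations at a vertex. That criterion refers to the entire PAG. Our lower bounds do not depend on it.

## 3 An Anatomy of Hard Instances

In this section, we build graphs in which one distant edge decides whether $X$ causes $Y$, while almost no test can detect that edge.

### 3.1 A Confounded Ladder

**Definition 1 (Ladder).** Fix $r\ge1$ and let $\ell=r+1$. Let $\mathbf K$ be a set of $m\ge0$ vertices, and let $\mathbf T\subseteq\mathbf K$. The graph $\mathcal M_{\mathbf T}$ has the following edges:

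- $A_0\to A_1\to\cdots\to A_\ell$ and $U_0\leftrightarrow U_1\leftrightarrow\cdots\leftrightarrow U_\ell$;
- $Q_0\to Q_1\to\cdots\to Q_{\ell+1}\to W\to Y_0\to\cdots\to Y_r$;
- $A_i\leftrightarrow U_i\to Q_i$ for $0\le i\le\ell$;
- $U_\ell\leftrightarrow J\leftrightarrow W$ and $J\to Y_0$;
- $U_\ell\leftrightarrow k\to W$ for $k\in\mathbf T$, and $U_\ell\leftrightarrow k\leftrightarrow W$ for $k\in\mathbf K\setminus\mathbf T$.

The graph $\mathcal M^+_{\mathbf T}$ adds the edge $A_\ell\to W$. The graph $\mathcal M^*_{\mathbf T}$ instead adds $A_\ell\to Q_\ell$. The treatment is $X=A_1$ and the target is $Y=Y_r$.

These graphs have $n=m+4r+10$ vertices and fewer than $2n$ edges. Only $U_\ell$ and $W$ can have more than four neighbors.

**Lemma 1.** *The graphs $\mathcal M_{\mathbf T}$, $\mathcal M^+_{\mathbf T}$ and $\mathcal M^*_{\mathbf T}$ are MAGs. In each of their PAGs, the edges of $\mathcal M_{\mathbf T}$ not incident to $\mathbf K$ keep their marks, except that both marks at $A_0$ are circles. The treatment is a definite non-cause of the target for $\mathcal M_{\mathbf T}$, and an explicit cause for the other two graphs.*

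Thus the PAGs agree near $X$ and $Y$. The next lemma shows that tests are almost as uninformative.

**Lemma 2.** *There is a function $f$ from tests to answers, not depending on $\mathbf T$, with the following property. Every test whose conditioning set satisfies $\mathbf Z\cap\mathbf K\ne\mathbf T$ is answered according to $f$ in both $\mathcal M_{\mathbf T}$ and $\mathcal M^+_{\mathbf T}$.*

**Example 1.** Suppose we try to rule out the edge $A_\ell\to W$ by separating $X$ from $W$. We must block $X\leftrightarrow U_1\to Q_1\to\cdots\to W$. Every way of doing so opens the collider $U_1$, so we must next block the route through $U_2$, and so on up to $U_\ell$. At that point every vertex of $\mathbf T$ must be conditioned on, and no vertex of $\mathbf K\setminus\mathbf T$ may be. Testing another $A_i$ does not help, because each is attached to the same chain.

### 3.2 Lower Bounds

**Theorem 1.** *Let $r\ge1$ and $n\ge4r+10$. Consider an algorithm that receives the induced subgraph of the true PAG over $B_r(X)\cup B_r(Y)$, performs at most $q$ adaptively chosen tests, and reports the type of causal relation from $X$ to $Y$. If it is correct on every MAG with $n$ vertices, then*
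$$q\ \ge\ 2^{\,n-4r-10}.$$
*If it is randomized and correct with probability at least $2/3$, then $q\ge2^{\,n-4r-10}/3$. Both bounds hold under the promise that the MAG has fewer than $2n$ edges and that $X$ is either an explicit cause or a definite non-cause of $Y$.*

The treatment in these instances has three neighbors. Without hidden variables, five tests would be enough for such a treatment. With them, the bound remains exponential even for a radius as large as $n/5$. Some vertex of large degree is needed, since PAGs of bounded degree can be learned with polynomially many tests (Claassen et al., 2013).

If tests are restricted to the form used by Fang et al., no number of them is enough.

**Theorem 2.** *For every $r\ge1$ there are two MAGs on the same $4r+10$ vertices, of maximum degree four, such that:*

1. *the sets $B_r(X)$, $B_r(Y)$, $mb(X)$ and $mb(Y)$ are the same in both, and the PAGs have the same induced subgraph over their union;*
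2. *for every $\mathbf Z$, the test $X\perp Y\mid\mathbf Z$ has the same answer in both;*
3. *$X$ is an explicit cause of $Y$ for one and a definite non-cause for the other.*

Without hidden variables, each of these two types is recognized by a single test (Fang et al., 2022, Theorems 2 and 3). Theorem 2 shows that neither criterion has an analogue of the same form for PAGs.

## 4 Local Characterizations by Tests at the Treatment

We now allow all tests at $X$ and ask how much of the PAG must be supplied.

### 4.1 Radius One Is Not Enough

**Example 2.** Let $\mathcal D_1$ be the DAG with the following edges:

- $E\to X\to B\to D$;
- $D\to F_1$, $D\to F_2$, $D\to F_3$ and $F_1\to F_3\leftarrow F_2$;
- an edge into $H$ from each of $E,X,B,D,F_3$;
- $E\to Y\leftarrow H$.

Let $\mathcal D_2$ add the edge $F_1\to F_2$. We regard both as MAGs, so their equivalence classes contain graphs with bidirected edges.

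**Theorem 3.** *The MAGs $\mathcal D_1$ and $\mathcal D_2$ have the same $\mathcal P_1$ and agree on every test at $X$. However, $X$ is a definite cause of $Y$ for $\mathcal D_1$ and a possible cause for $\mathcal D_2$.*

### 4.2 Radius Two Is Enough

Let $\mathbf O$ be the set of neighbors of $X$ whose edge has a circle at $X$. We call $\mathbf C\subseteq\mathbf O$ *realizable* if some MAG in $[\mathcal P]$ has arrowheads at $X$ on the edges to $\mathbf C$ and tails at $X$ on the edges to $\mathbf O\setminus\mathbf C$.

**Definition 2 (Admissible Set).** Let $\mathcal P'$ be $\mathcal P$ or $\mathcal P_2$, and let $\mathbf C\subseteq\mathbf O$. Let $R(\mathcal P')$ be the set of vertices other than $X$ that are reached from $X$ by possibly directed paths in $\mathcal P'$ avoiding $\mathbf C$. For such a vertex $v$, let $cir(v)$ be the set of its neighbors in $\mathbf C\cup\{X\}$ whose edge has a circle at $v$. The set $\mathbf C$ is *admissible in $\mathcal P'$* if:

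- (a) the vertices of $\mathbf C$ are pairwise adjacent;
- (b) there is no edge $v\to c$ with $v\in R(\mathcal P')$ and $c\in\mathbf C$;
- (c) $R(\mathcal P')$ contains no chordless circle path $(v_0,\dots,v_k)$, $k\ge1$, with $cir(v_0)\not\subseteq cir(v_1)$ and $cir(v_k)\not\subseteq cir(v_{k-1})$.

**Lemma 3 (Wang et al., 2023a,b).** *A set $\mathbf C\subseteq\mathbf O$ is realizable if and only if it is admissible in $\mathcal P$.*

Wang et al. state (c) as a "bridged" condition: along each chordless circle path, the sets $cir$ first grow and then shrink under inclusion. A path fails this exactly when it has a subpath of the kind excluded by (c). Such subpaths are called *unbridged* by Wang et al. (2024).

An unbridged path may leave $B_2(X)$. The main step is to show that tests at $X$ detect it whenever $\mathcal P_2$ does not. We organize the tests through orderings, in the spirit of the ordered Markov property (Richardson, 2003).

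**Definition 3 (Plausible Order).** For a linear order $\prec$ of $\mathbf V$, let $\mathbf C_\prec=\{v\in\mathbf O:v\prec X\}$. The order is *plausible* if:

- (i) every child of $X$ in $\mathcal P$ comes after $X$;
- (ii) $\mathbf C_\prec$ is admissible in $\mathcal P_2$;
- (iii) for each $w\ne X$ and each $\mathbf L\subseteq\mathbf V\setminus\{X,w\}$ with $|\mathbf L|\le1$, if $X\perp w\mid\mathbf Z$ for some $\mathbf Z\supseteq\mathbf L$, then such a $\mathbf Z$ exists with no vertex later than the last vertex of $\mathbf L\cup\{X,w\}$.

Plausibility depends only on $\mathcal P_2$ and on the tests at $X$.

**Lemma 4.** *If $\prec$ is plausible, then $\mathbf C_\prec$ is admissible in $\mathcal P$, and every vertex of the corresponding set $R(\mathcal P)$ comes after $X$.*

**Theorem 4.** *Let $X$ and $Y$ be distinct vertices of a PAG.*

1. *$X$ is a definite cause of $Y$ if and only if $X\prec Y$ in every plausible order.*
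2. *$X$ is a definite non-cause of $Y$ if and only if $Y\prec X$ in some plausible order with $\mathbf C_\prec=\emptyset$.*

*In particular, $\mathcal P_2$ and the tests at $X$ determine the type of causal relation from $X$ to every other variable.*

By Theorem 3, the radius two cannot be lowered. There are $(n-1)2^{n-2}$ tests at $X$, so Theorems 1 and 4 also give nearly matching bounds.

**Corollary 1.** *Let $r\ge2$ and $n\ge4r+10$. Given $\mathcal P_r$, the worst-case number of tests needed to identify the type of causal relation lies between $2^{n-4r-10}$ and $(n-1)2^{n-2}$.*

## 5 Concluding Remarks

With hidden variables, each of the three forms of locality in Fang et al. (2022) has to be weakened. The number of tests cannot be bounded in terms of a neighborhood of any fixed radius. Tests between treatment and target do not suffice. Tests at the treatment do suffice, but only once the PAG is known up to distance two.

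Two questions remain open. The Markov blanket of $X$ is large in the instances of Theorem 1, and we do not know how many arbitrary tests are needed when the PAG over that blanket is supplied. We also do not know whether radius two suffices under selection bias.

## Appendix A. Graph Terminology

The symbol $\ast$ stands for any edge mark, and an edge is *into* $v$ if it has an arrowhead at $v$. Vertices joined by a bidirected edge are *spouses*. A *district* is a connected component of the graph formed by all vertices and the bidirected edges.

An interior vertex of a path is a *collider* if both of its edges on the path are into it. A *collider path* has only colliders in its interior, so a single edge is one. A collider path between non-adjacent vertices is *minimal* if no proper subsequence is a collider path with the same endpoints. A triple of consecutive vertices is *unshielded* if its outer vertices are not adjacent. A path is *chordless* if no two non-consecutive vertices are adjacent.

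A path is *open* given $\mathbf Z$ if its non-colliders are outside $\mathbf Z$ and its colliders are in $an(\mathbf Z)$. Two sets are *m-separated* by $\mathbf Z$ if no open path joins them. A graph is *ancestral* if it has no edge $u\,{\ast}\!\!\to v$ with $v\in an(u)$. It is *maximal* if every non-adjacent pair can be m-separated.

In a PAG, a path $(v_0,\dots,v_k)$ is *possibly directed* if no edge $v_iv_{i+1}$ is into $v_i$. It is a *circle path* if all its marks are circles.

## Appendix B. Detailed Proofs

We first collect the known results that we use.

**(F1)** In an ancestral graph, let $\mathbf N=an(\mathbf S_1\cup\mathbf S_2\cup\mathbf Z)$. The *augmented graph* on $\mathbf N$ joins two vertices when a collider path inside $\mathbf N$ connects them. Then $\mathbf S_1\perp\mathbf S_2\mid\mathbf Z$ if and only if $\mathbf Z$ separates $\mathbf S_1$ from $\mathbf S_2$ in this undirected graph (Richardson and Spirtes, 2002).

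Consequently, some superset of $\mathbf L$ separates $u$ from $v$ if and only if $an(\mathbf L\cup\{u,v\})$ contains no collider path between them. In that case $an(\mathbf L\cup\{u,v\})\setminus\{u,v\}$ separates them. For $\mathbf L=\emptyset$, such a collider path is called *inducing*.

**(F2)** Markov equivalent MAGs have the same skeleton and the same minimal collider paths, and hence the same unshielded colliders (Zhao et al., 2005).

Consequently, if all triples on a path are unshielded non-colliders, an arrowhead at its second vertex on the first edge forces the rest of the path to be directed. We call this *propagation*. It applies to every chordless possibly directed path of $\mathcal P$, in every MAG of $[\mathcal P]$.

**(F3)** If $u,v,w$ are distinct, $u\,{\ast}\!\!\to v$ is in $\mathcal P$, and the edge $vw$ has a circle at $v$, then $u\,{\ast}\!\!\to w$ is in $\mathcal P$ (Zhang, 2008, Lemma A.1).

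**(F4)** If $\mathcal P$ has a possibly directed path from $u$ to $v$, it has no edge $v\,{\ast}\!\!\to u$ (Maathuis and Colombo, 2015, Lemma 7.5). Hence a shortest possibly directed path within any induced subgraph is chordless.

**(F5)** The empty set is realizable (Maathuis and Colombo, 2015, Lemma 7.6).

**(F6)** Suppose that in a MAG the edge $u\to v$ is the only directed path from $u$ to $v$, that $u$ has no spouse, and that $pa(u)\subseteq pa(v)$. Then replacing the edge by $u\leftrightarrow v$ gives an equivalent MAG. This is a special case of Zhang and Spirtes (2005, Lemma 1).

We also need a property of possibly directed paths.

**Lemma 5.** *Let $(v_0,\dots,v_k)$ be a chordless possibly directed path in $\mathcal P$. Let $c$ be a vertex off the path that is adjacent to $v_0$ and $v_k$. Suppose that the edge $v_kc$ is not into $v_k$, and that $\mathcal P$ has no edge $v_i\to c$ with $i<k$. Then $c$ is adjacent to every $v_i$.*

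*Proof.* Each $v_i$ has a possibly directed path to $c$. By (F4), no edge $v_ic$ is into $v_i$. Suppose $c$ is adjacent to $v_i$ and $v_j$, where $j\ge i+2$, and to no vertex between them. The edge $v_ic$ has a circle at $v_i$, so some MAG in $[\mathcal P]$ has $c\,{\ast}\!\!\to v_i$. The triples $(c,v_i,v_{i+1}),\dots,(v_{j-1},v_j,c)$ are unshielded non-colliders. That MAG therefore contains $v_i\to\cdots\to v_j\to c$, so it is not ancestral. ∎

### B.1 Proof of Lemma 1

*The graphs are ancestral.* They have no directed cycle. The vertices $U_i$, $J$ and those of $\mathbf K$ have no parents. The ancestors of $A_i$ are $A_0,\dots,A_i$, and no spouse of $W$ is an ancestor of $W$. So no bidirected edge joins a vertex to one of its ancestors.

*The graphs are maximal.* Suppose an inducing path joins non-adjacent vertices $u$ and $w$. Let $s$ and $s'$ be their respective neighbors on it. Since $u\,{\ast}\!\!\to s$, we have $s\notin an(u)$, so $s\in an(w)$. Likewise $s'\in an(u)\setminus an(w)$.

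If $u\to s$, then $s'\in an(w)$, a contradiction. Hence $u\leftrightarrow s$, and similarly $w\leftrightarrow s'$. Both endpoints have a parent and a spouse, so both lie in $\{A_1,\dots,A_\ell,W\}$. One of them, say $w$, is some $A_i$, and then $s$ is some $A_j$. But no $A_j$ is a spouse of a vertex in this set.

*The marks.* The spouses of each $U_i$ are pairwise non-adjacent, and there are at least two. The triples $(A_{i-1},A_i,U_i)$ for $i\ge1$, $(U_\ell,J,W)$ and $(J,W,Q_{\ell+1})$ are also unshielded colliders. By (F2), this accounts for all claimed arrowheads on bidirected edges, and for the arrowhead on $A_0A_1$.

Propagation orients the remaining edges, along the paths $(A_0,\dots,A_\ell)$, $(U_\ell,J,Y_0)$ and
$$(U_j,U_i,Q_i,\dots,Q_{\ell+1},W,Y_0,\dots,Y_r),\qquad |i-j|=1.$$
All triples used here are unshielded in each of the three graphs.

Now replace $A_1\leftarrow A_0\leftrightarrow U_0$ by $A_1\leftrightarrow A_0\to U_0$. The result is ancestral. The vertex $A_0$ remains a non-collider, and no other vertex changes its marks or its descendants. So the m-separations are unchanged, and the result is an equivalent MAG. Both marks at $A_0$ are therefore circles.

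*The types.* In any MAG equivalent to $\mathcal M_{\mathbf T}$, the descendants of $X$ are $A_1,\dots,A_\ell$. In the other two cases, propagation along $(A_0,\dots,A_\ell)$ also orients the added edge. This completes a directed path from $X$ to $Y$ in the PAG. ∎

### B.2 Proof of Lemma 2

Fix a test and let $\mathbf S=\mathbf S_1\cup\mathbf S_2\cup\mathbf Z$. The graphs $\mathcal M_{\mathbf T}$ and $\mathcal M^+_{\mathbf T}$, over all $\mathbf T$, differ only in edges into $W$. If $\mathbf S$ avoids $\{W,Y_0,\dots,Y_r\}$, then $an(\mathbf S)$ and its induced subgraph are the same in all of them. In this case let $f$ be their common answer.

Otherwise $an(\mathbf S)$ contains $W$ and all $U_i$ and $Q_i$. Put
$$\Gamma=\{A_0,\dots,A_\ell,\ U_0,\dots,U_\ell,\ J,\ W,\ Q_{\ell+1}\}\cup\mathbf K.$$
This is the only district with more than one vertex, together with its parents. Let $\mathcal H$ be the undirected graph obtained by making $\Gamma$ complete, and making $\{v\}\cup pa(v)$ complete whenever $v$ is some $Q_i$ or $Y_i$. Let $\mathbf N$ be $an(\mathbf S)$ computed in $\mathcal M_\emptyset$.

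Define $f$ by whether $\mathbf Z$ separates $\mathbf S_1$ from $\mathbf S_2$ in the induced subgraph $\mathcal H[\mathbf N]$. This does not depend on $\mathbf T$.

Let $\mathcal M$ be $\mathcal M_{\mathbf T}$ or $\mathcal M^+_{\mathbf T}$, and let $\mathbf N'$ be $an(\mathbf S)$ computed in $\mathcal M$. Then $\mathbf N\cup\mathbf T\subseteq\mathbf N'$ and $\mathbf N'\setminus\mathbf N\subseteq\mathbf T\cup\{A_0,\dots,A_\ell\}$. The extra vertices are outside $\mathbf S$, and all their neighbors in $\mathcal H$ lie in the clique $\Gamma$. Any path can bypass them, so separation in $\mathcal H[\mathbf N']$ also gives the answer $f$.

The interior of a collider path lies in one district, and its endpoints lie in that district or among its parents. Hence the augmented graph $\mathcal H'$ of $\mathcal M$ on $\mathbf N'$ is a subgraph of $\mathcal H[\mathbf N']$. It contains every edge of $\mathcal H[\mathbf N']$ with an endpoint outside $\Gamma$. It also contains the cliques
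$$\Gamma_1=(\Gamma\cap\mathbf N')\setminus\{W,Q_{\ell+1}\},\qquad\Gamma_2=\{W,Q_{\ell+1}\}\cup\mathbf T.$$
Indeed, $\Gamma_1$ is connected by bidirected edges, and $\Gamma_2$ consists of $W$ and some of its parents.

If $\mathbf Z\cap\mathbf K\ne\mathbf T$, one of two cases holds.

- *Some $k\in\mathbf K\setminus\mathbf T$ is in $\mathbf Z$.* Then $U_\ell\leftrightarrow k\leftrightarrow W$ lies inside $\mathbf N'$. So $\Gamma\cap\mathbf N'$ is complete in $\mathcal H'$, and $\mathcal H'=\mathcal H[\mathbf N']$.
- *Some $t\in\mathbf T$ is outside $\mathbf Z$.* Then $t\in\Gamma_1\cap\Gamma_2$, so $t$ is adjacent in $\mathcal H'$ to every other vertex of $\Gamma\cap\mathbf N'$. On a path avoiding $\mathbf Z$, each edge missing from $\mathcal H'$ can be replaced by a detour through $t$.

In both cases, (F1) shows that the answer in $\mathcal M$ is $f$. ∎

### B.3 Proof of Theorem 1

Take $m=n-4r-10$. The set $B_r(X)\cup B_r(Y)$ is the same in all the graphs $\mathcal M_{\mathbf T}$ and $\mathcal M^+_{\mathbf T}$, and it avoids $\mathbf K\cup\{W\}$. By Lemma 1, the algorithm receives the same input for all of them.

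Fix its random bits and answer its first $q$ tests according to $f$. At most $q$ sets occur as $\mathbf Z\cap\mathbf K$ in this run. For every other $\mathbf T$, Lemma 2 shows that the runs on $\mathcal M_{\mathbf T}$ and $\mathcal M^+_{\mathbf T}$ both coincide with this run. They produce the same output, which by Lemma 1 is wrong for at least one of them.

For an instance chosen uniformly from these $2^{m+1}$ graphs, the error probability is therefore at least $(1-q/2^m)/2$. Error zero requires $q\ge2^m$, and error at most $1/3$ requires $q\ge2^m/3$. ∎

### B.4 Proof of Theorem 2

Take $\mathbf K=\emptyset$ and the graphs $\mathcal M_\emptyset$ and $\mathcal M^*_\emptyset$. Both have maximum degree four. In both, $mb(X)$ is the set $\Gamma$ of B.2, and $mb(Y)=\{Y_{r-1},Y_r\}$. The added edge starts at distance $r$ from $X$ and ends at $Q_\ell$, which lies in none of the four sets. Claims 1 and 3 now follow from Lemma 1.

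In both graphs, $an(\{X,Y\})$ contains the path $X\leftrightarrow U_1\leftrightarrow\cdots\leftrightarrow U_\ell\leftrightarrow J\leftrightarrow W$. So $X$ is adjacent to $J$ and $W$ in the augmented graph of any test $X\perp Y\mid\mathbf Z$. In that graph $Y_0,\dots,Y_r$ form a path, joined to the rest only by the edges $Y_0J$ and $Y_0W$.

Hence, in both MAGs, $X\perp Y\mid\mathbf Z$ holds exactly when $\mathbf Z$ contains some $Y_i$ with $i<r$, or contains both $J$ and $W$. This proves claim 2. ∎

### B.5 Proof of Theorem 3

*The local structures agree.* In both graphs, $B_1(X)=\{E,X,B,H\}$. The unshielded colliders $(E,H,B)$ and $(X,H,D)$ make the three arrowheads at $H$ invariant.

In either DAG, reverse the initial path to $D\to B\to X\to E$. This preserves the skeleton and the unshielded colliders, so it gives an equivalent DAG. Then apply (F6) to $E\to H$, $X\to H$ and $B\to H$, in this order. Every mark within $B_1(X)$ other than those at $H$ has now changed. All these marks are therefore circles in both PAGs.

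*The tests at $X$ agree.* Consider a test $X\perp w\mid\mathbf Z$. If it mentions $F_3$, $H$ or $Y$, the two augmented graphs coincide, because $F_1$ and $F_2$ have the common child $F_3$.

Otherwise both augmented graphs are induced subgraphs of the respective skeletons on $\{E,X,B,D,F_1,F_2\}$. There, a path from $X$ can reach $F_1$ or $F_2$ only through $D$, which is adjacent to both. A shortest path from $X$ to $w$ avoiding $\mathbf Z$ thus uses neither the edge $F_1F_2$ nor an interior vertex $F_i$. The answers again agree.

*$X$ is a definite cause for $\mathcal D_1$.* Take any equivalent MAG. Propagation from the unshielded colliders at $F_3$ and $H$ gives $F_3\to H\to Y$. Since $B\perp Y\mid\{E,H\}$ and $H$ is a collider on the path $(B,H,E,Y)$, the vertex $E$ is a non-collider on it. So $E\to H$ or $E\to Y$, and in either case $E\in an(Y)$.

The triple $(E,X,B)$ is an unshielded non-collider. If $X\to E$, we are done. Otherwise $X\to B$, and propagation gives $X\to B\to D\to F_3$.

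*$X$ is a possible cause for $\mathcal D_2$.* It is an ancestor of $Y$ in $\mathcal D_2$ itself. Reversing $F_1\to F_3$ and $F_2\to F_3$ gives an equivalent DAG. Now apply (F6) to the edges into $H$ from $F_3$, $D$, $B$ and $X$, in this order. In the resulting MAG, the descendants of $X$ are $X,B,D,F_1,F_2,F_3$. ∎

### B.6 Proof of Lemma 4

Write $\mathbf C=\mathbf C_\prec$, $R=R(\mathcal P)$ and $R_2=R(\mathcal P_2)$. Condition (a) holds by (ii).

**Step 1: $R$ comes after $X$.** Suppose not. Take a shortest possibly directed path $(X,u_1,\dots,u_j)$ that avoids $\mathbf C$ and ends at a vertex preceding $X$. It is chordless, and its interior vertices are non-colliders that come after $X$.

By (i) and the definition of $\mathbf C$, the vertex $u_1$ comes after $X$. So $j\ge2$, and $u_j$ is not adjacent to $X$. By maximality and (iii), some set of predecessors of $X$ separates $X$ from $u_j$. The path is open given that set, a contradiction.

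**Step 2: condition (b) holds in $\mathcal P$.** Suppose not. Take a shortest possibly directed path that avoids $\mathbf C$ and leads from $X$ to a vertex $v$ with $v\to c$ for some $c\in\mathbf C$. By Lemma 5, all its vertices are adjacent to $c$. The path thus lies in $B_2(X)$, contrary to (ii).

We record two consequences. First, no vertex of $R$ has a directed edge into $\mathbf C\cup\{X\}$, by (b) and (F4). Second,
$$v\in R\ \text{ and }\ cir(v)\ne\emptyset\quad\Longrightarrow\quad v\in R_2.\tag{1}$$
If $X\in cir(v)$, then the edge from $X$ to $v$ is possibly directed by (F4). If $c\in cir(v)\cap\mathbf C$, then Lemma 5 shows that a shortest possibly directed path from $X$ to $v$ avoiding $\mathbf C$ lies in $adj(c)$. This proves (1).

**Step 3: the shape of a violation of (c).** Suppose (c) fails in $\mathcal P$, and let $(v_0,\dots,v_k)$ be a shortest violating path. By (ii), it is not contained in $R_2$. By (1), some interior vertex has $cir(v_i)=\emptyset$, so $k\ge2$.

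Minimality gives $cir(v_i)\subseteq cir(v_{i-1})\cap cir(v_{i+1})$ for $0<i<k$. Hence $cir$ is empty at every interior vertex.

Let $c\in cir(v_0)$. No edge $cv_j$ is into $v_j$, since (F3) would carry the arrowhead along the circle path to $v_0$. No such edge has a tail at $v_j$, by Step 2. So $c$ is adjacent to $v_j$ only if $c\in cir(v_j)$, and in particular $c$ is adjacent to no interior vertex. By Lemma 5, it is not adjacent to $v_k$ either.

Thus each member of $cir(v_0)$ has $v_0$ as its only neighbor on the path. The symmetric statement holds for $cir(v_k)$. Fix $c\in cir(v_0)$ and $d\in cir(v_k)$, which are necessarily distinct.

We claim that $X$ has no neighbor on the path. If $X\in cir(v_0)$, then $d\in\mathbf C$, and $(X,v_0,\dots,v_k)$ is chordless and possibly directed. Lemma 5 then makes $d$ adjacent to $v_0$, which is false. The case $X\in cir(v_k)$ is symmetric.

Any other edge $Xv_i$ must be into $v_i$. Then (F3) gives $X\,{\ast}\!\!\to v_j$ for every $j$, and by (F4) none of these edges is into $X$. The whole path would lie in $R_2$, which is also false. This proves the claim.

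It follows that $c,d\in\mathbf C$, so they are adjacent. The edge $cd$ is into $c$, since otherwise Lemma 5 applied to $(v_k,\dots,v_0,c)$ would make $d$ adjacent to $v_0$.

Because $d$ and $v_0$ are not adjacent, (F3) excludes a circle at $c$ on the edge $v_0c$. A tail there is impossible, as it would force an arrowhead at $v_0$. So $v_0\,{\ast}\!\!\to c$. The same reasoning, using that $v_0$ and $X$ are not adjacent, gives $X\,{\ast}\!\!\to c$.

Hence $c$ is a collider on $(X,c,v_0)$. Symmetrically, $d$ is a collider on $(X,d,v_k)$.

**Step 4: for $1\le i\le k$, some set containing $c$ separates $X$ from $v_i$.** Suppose not. By (F1), a MAG in $[\mathcal P]$ has a collider path between $X$ and $v_i$ inside $an(\{X,c,v_i\})$. A shortest such path is minimal. By (F2), the neighbor $t$ of $v_i$ on it satisfies $v_i\,{\ast}\!\!\to t$ in $\mathcal P$. Since $t\notin an(v_i)$, it is an ancestor of $X$ or of $c$. In either case $\mathcal P$ has a possibly directed path from $t$ to $c$.

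Among all vertices $t$ with $v_i\,{\ast}\!\!\to t$ in $\mathcal P$, choose one with a shortest possibly directed path to $c$. We have $t\ne c$, because $v_i$ and $c$ are not adjacent. The first edge of this path has no circle at $t$, since (F3) would make the next vertex a better choice. So that edge is directed, and by propagation $t\in an(c)$ in every MAG of $[\mathcal P]$.

Now take a MAG in $[\mathcal P]$ with $c\,{\ast}\!\!\to v_0$, which exists because $c\in cir(v_0)$. Propagation gives $v_0\to v_1\to\cdots\to v_k$. As $v_0\notin an(c)$, the vertex $t$ is not a descendant of $v_0$. In particular, $v_i\leftrightarrow t$.

Suppose $v_j\leftrightarrow t$ for some $j\ge1$. The collider $v_{j-1}\to v_j\leftrightarrow t$ must be shielded, because $v_{j-1}v_j$ is a circle edge of $\mathcal P$. The shielding edge is not $v_{j-1}\to t$, since $t$ is not a descendant of $v_0$. It is not $t\to v_{j-1}$, since $t\notin an(v_j)$. Thus $v_{j-1}\leftrightarrow t$.

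By induction $v_0\leftrightarrow t$, and we obtain the path
$$c\,{\ast}\!\!\to v_0\leftrightarrow t\leftrightarrow v_i,\qquad v_0\in an(v_i),\quad t\in an(c).$$
This is an inducing path between non-adjacent vertices, contradicting maximality.

**Step 5: the contradiction.** Let $v_i$ be the earliest vertex of the violating path under $\prec$. Reversing the path and exchanging $c$ with $d$ if necessary, we may assume $i\ge1$. By Step 1, $c\prec X\prec v_i$.

By Step 4 and (iii), $X\perp v_i\mid\mathbf Z$ for some set $\mathbf Z$ that contains $c$ and consists of predecessors of $v_i$. On the path $(X,c,v_0,\dots,v_i)$, the only collider is $c$, and none of $v_0,\dots,v_{i-1}$ is in $\mathbf Z$. The path is therefore open given $\mathbf Z$, a contradiction. So (c) holds in $\mathcal P$. ∎

### B.7 Proof of Theorem 4

For a MAG $\mathcal M\in[\mathcal P]$, choose a topological order in which exactly the non-descendants of $X$ precede $X$. We check that it is plausible. Condition (i) is immediate, and (iii) follows from (F1). A neighbor of $X$ is a descendant of $X$ exactly when it is a child, so $\mathcal M$ realizes $\mathbf C_\prec$. By Lemma 3, this set is admissible in $\mathcal P$. Any violation in $\mathcal P_2$ would be a violation in $\mathcal P$, so (ii) holds.

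*Claim 1.* If $X\notin an(Y)$ in some $\mathcal M\in[\mathcal P]$, the order just constructed has $Y\prec X$.

Conversely, let $\prec$ be plausible with $Y\prec X$. By Lemmas 3 and 4, some $\mathcal M\in[\mathcal P]$ realizes $\mathbf C_\prec$. A directed path from $X$ in $\mathcal M$ avoids $\mathbf C_\prec$, so every proper descendant of $X$ lies in $R(\mathcal P)$. By Lemma 4, all these vertices come after $X$. Hence $X\notin an(Y)$ in $\mathcal M$.

*Claim 2.* If $X$ is a definite non-cause of $Y$, apply the first paragraph to a MAG realizing the empty set, which exists by (F5).

Conversely, let $\prec$ be plausible with $\mathbf C_\prec=\emptyset$ and $Y\prec X$. Then $R(\mathcal P)$ contains the proper descendants of $X$ in every MAG of $[\mathcal P]$. By Lemma 4, $Y$ is not among them. ∎
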